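# Approximating extreme Conditional Tail Moments with neural networks. A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allouche, Girard and Gobet bounded the error made when the logarithm of an extreme conditional tail moment is approximated by a network of ReLU and eLU units. We give a short, self-contained proof of their theorem, in a stronger form. Consider a continuous, non-negative, heavy-tailed variable with tail-index $\gamma$, and a moment of order $p\in(0,1/\gamma)$. Assume, as they do, that the slowly-varying part $L$ of the tail quantile function is such that $|(\log L)'|$ is regularly varying with index less than $-1$. Then a single network with $K_1$ ReLU units has an error of order at most $1/K_1$, uniformly over all sufficiently small tail probabilities. The proof interpolates one function of one variable, and uses neither eLU units nor higher-order tail conditions.

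**Keywords:** Extreme-value theory, conditional tail moments, neural networks, linear splines.

**MSC:** 60G70, 41A15, 68T07.

## 1. Introduction

Risk management often requires the average size of losses that are rarer than any yet observed. Let $X$ be a non-negative random variable with a continuous distribution function and with quantile function $q$. Its Conditional Tail Moment (CTM) of order $p>0$, introduced in [7], is

$$
\mathtt{CTM}_p(1-u)=\frac1u\int_0^u q^p(1-v)\,\mathrm dv=\int_0^1 q^p(1-uw)\,\mathrm dw,\qquad u\in(0,1]. \tag{1}
$$

The case $p=1$ is the Expected Shortfall. For heavy tails, one reaches a very small tail probability $\alpha$ by extrapolating from a larger anchor probability $\delta$. Weissman [8] did this for quantiles, using a power of $\delta/\alpha$.

Allouche, Girard and Gobet brought neural networks to this setting. They used ReLU units to simulate heavy tails [1], eLU units to correct the extrapolation of quantiles [2], and both kinds to extrapolate the CTM [3]. The main theoretical result of [3], its Theorem 5, bounds the approximation error of this last network. Its proof, the only one we know, splits the correction to the power law into two parts. The first is expanded in eLU units, by means of a $J$-th order tail condition and a lemma from the supplement of [2]. The second is shown to be Hölder continuous and is approximated by triangular functions.

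We observe that the splitting can be avoided. The whole correction is the increment of the single function

$$
f(u)=\frac1p\log\big(u^{p\gamma}\,\mathtt{CTM}_p(1-u)\big), \tag{2}
$$

where $\gamma$ is the tail-index, and it suffices to interpolate $f$ linearly. Under the assumptions of [3], this proves their bound without its second term and with a first term at least as small.

The tools are classical. Our estimate of the increments of $f$ uses a comparison of integrands that already appears in the proof of [3, Lemma 7(ii)]. Placing knots so as to share the variation of a function equally is an idea of Kahane, see [5, Section 3]. The representation of linear splines by ReLU units is standard, see [6, Section 3.1]. The contribution of this note is to apply these tools to $f$ directly.

Section 2 recalls the theorem of [3] and states our results, and Section 3 concludes. The proofs are in Appendix A. Appendix B, on which they do not depend, discusses the eLU step of the original argument.

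## 2. Extrapolation of conditional tail moments with a ReLU network

### 2.1. Framework

A measurable, eventually positive function $g$ is regularly varying with index $\rho$, written $g\in\mathcal{RV}_\rho$, if $g(tz)/g(t)\to z^\rho$ as $t\to\infty$ for all $z>0$. The only external fact used below is that $g(t)\to0$ when $\rho<0$ [4, Proposition 1.5.1]. We keep the labels of [3] for the two assumptions we need.

**(A)** $q(1-1/t)=t^\gamma L(t)$ for $t>1$, with $\gamma>0$ and $L\in\mathcal{RV}_0$.

**(D)** $L$ is differentiable and $|(\log L)'|\in\mathcal{RV}_{\rho_2-1}$ for some $\rho_2<0$.

Let $\sigma^{\mathtt R}(x)=\max(x,0)$ be the ReLU function. Let $\sigma^{\mathtt e}$ be the eLU function, equal to $x$ for $x\ge0$ and to $e^x-1$ for $x<0$. The network of [3] has two blocks,

$$
\tilde\Psi_{\theta_1}(u)=\sum_{k=1}^{K_1}a_k^{(1)}\sigma^{\mathtt R}\big(a_k^{(2)}u+a_k^{(3)}\big),
$$

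$$
\tilde\varphi_{\theta_2}(y_1,y_2)=\sum_{k=1}^{K_2}b_k^{(1)}\Big(\sigma^{\mathtt e}\big(b_k^{(2)}y_1+b_k^{(3)}y_2\big)-\sigma^{\mathtt e}\big(b_k^{(4)}y_2\big)\Big),
$$

where $\theta_1$ and $\theta_2$ collect the $a$'s and the $b$'s. For $\theta=(\theta_0,\theta_1,\theta_2)\in\Theta=\mathbb R_+\times\mathbb R^{3K_1}\times(\mathbb R\times\mathbb R_-^3)^{K_2}$, the approximation of $\mathtt{CTM}_p(1-\alpha)$ from the anchor $\delta$ is defined by

$$
\begin{aligned}
\log\widetilde{\mathtt{CTM}}_{p,\theta}(1-\alpha;1-\delta)={}&\log\mathtt{CTM}_p(1-\delta)+p\theta_0\log(\delta/\alpha)\\
&+p\,\tilde\varphi_{\theta_2}\big(\log(\delta/\alpha),\log(1/\delta)\big)+\tilde\Psi_{\theta_1}(\alpha)-\tilde\Psi_{\theta_1}(\delta).
\end{aligned}\tag{3}
$$

Its error is

$$
\mathcal E_\theta(\alpha,\delta)=\frac1p\Big|\log\mathtt{CTM}_p(1-\alpha)-\log\widetilde{\mathtt{CTM}}_{p,\theta}(1-\alpha;1-\delta)\Big|.
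$$

Theorem 5 of [3] assumes **(A)**, **(D)** and $p\gamma\in(0,1)$. It also assumes an expansion of $\log L(tz)-\log L(t)$ to an order $J\ge2$, with auxiliary functions $c_jt^{\rho_j}$, where $c_j\neq0$ and $\rho_j<0$ for $2\le j\le J$. These are the conditions $(\mathbf{B_J})$ and $(\mathbf{C_J})$ of [3]. The theorem states that, for $K_1\ge6$, $K_2=J(J-1)/2$, $\delta_n\to0$, $\alpha_n/\delta_n\to0$ and $\varepsilon\in(0,|\rho_2|)$,

$$
\inf_{\theta\in\Theta}\mathcal E_\theta(\alpha_n,\delta_n)\le 12\,H\,K_1^{-(\beta\wedge1)}+\bar c_J\,\varepsilon\,(\delta_n/\alpha_n)^\varepsilon\alpha_n^{-\bar\rho_J}. \tag{4}
$$

Here $\beta=|\rho_2|-\varepsilon$, $\bar c_J=|c_2\cdots c_J|$ and $\bar\rho_J=\rho_2+\dots+\rho_J$. The number $H=H^\varepsilon_{\Psi_1}>0$ is a Hölder constant of an auxiliary function. The value obtained for it in the proof of [3, Lemma 7] is

$$
H=\frac{2(\beta\vee1)}{\beta}\,C_\varepsilon,\qquad\text{where } t^{1+\beta}|(\log L)'(t)|\le C_\varepsilon\ \text{ for all } t\ge1. \tag{5}
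$$

We treat both this value and an arbitrary $H>0$, so nothing depends on which Hölder constant is meant.

The order of the quantifiers in (4) matters. If $\theta$ may depend on $n$, the left-hand side is zero for every $n$. Indeed, set all the $a_k^{(1)}$ and $b_k^{(1)}$ to zero and, when $\alpha_n\ne\delta_n$, take

$$
\theta_0=\frac{\log\mathtt{CTM}_p(1-\alpha_n)-\log\mathtt{CTM}_p(1-\delta_n)}{p\log(\delta_n/\alpha_n)},
$$

which is positive because $q$ is strictly increasing. This settles the literal statement, but misses its purpose. The argument of [3] aims at **one parameter $\theta$ that works for all large $n$**, beyond a threshold that does not depend on $K_1$. It is this uniform statement that we prove.

### 2.2. Increments of the normalized tail moment

We work under an explicit bound, with constants $\beta>0$, $C>0$ and $\tau\in(0,1]$.

**(E)** On $(1/\tau,\infty)$, $\log L$ is differentiable and $|(\log L)'(t)|\le Ct^{-1-\beta}$.

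As shown in the proof of Corollary 3, **(D)** implies **(E)** for every $\beta\in(0,|\rho_2|)$ and all small $\tau$.

**Proposition 1.** *Assume* **(A)**, **(E)** *and $p\gamma\in(0,1)$. Then the function $f$ in (2) is finite on $(0,\tau]$, and*

$$
|f(v)-f(u)|\le\frac C\beta\,(v^\beta-u^\beta)\qquad\text{for all } 0<u\le v\le\tau .
$$

### 2.3. Approximation by linear interpolation

Proposition 1 suggests interpolating $f$ at knots that are equally spaced in the variable $u^\beta$. This gives the main result.

**Theorem 2.** *Assume* **(A)**, **(E)** *and $p\gamma\in(0,1)$. For all $K_1\ge1$ and $K_2\ge0$, there exists $\theta^\star\in\Theta$, with $\theta_0^\star=\gamma$ and a vanishing eLU block, such that*

$$
\sup_{\alpha,\delta\in(0,\tau]}\mathcal E_{\theta^\star}(\alpha,\delta)\le\frac{2C\tau^\beta}{\beta K_1}.
$$

The theorem of [3] follows by choosing $\tau$.

**Corollary 3.** *Assume* **(A)**, **(D)** *and $p\gamma\in(0,1)$. Let $\varepsilon\in(0,|\rho_2|)$ and $H>0$. There exists $\tau\in(0,1]$, depending only on $L$, $\varepsilon$ and $H$, such that for all $K_1\ge1$ and $K_2\ge0$, some $\theta^\star\in\Theta$ satisfies*

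$$
\sup_{\alpha,\delta\in(0,\tau]}\mathcal E_{\theta^\star}(\alpha,\delta)\le\frac H{K_1}. \tag{6}
$$

*If $H$ is given by (5) with $C_\varepsilon<\infty$, one may take $\tau=1$.*

*In particular, under the assumptions of [3, Theorem 5], inequality (4) holds with $\mathcal E_{\theta^\star}(\alpha_n,\delta_n)$ in place of the infimum. It holds for all $n$ if $H$ is given by (5). For any other $H>0$, it holds beyond a threshold that does not depend on $K_1$ or $J$.*

Compared with (4), the bound (6) has no second term and no factor $12$, and it decays like $1/K_1$ even when $\beta<1$. It requires neither $(\mathbf{B_J})$ nor $(\mathbf{C_J})$. The freedom in $\tau$ is also useful when $q(0^+)=0$, as for the Burr distribution. There $\log L$ is unbounded near $1$, so no finite $C_\varepsilon$ satisfies (5), but (6) still applies.

## 3. Conclusion

Under **(A)**, **(D)** and $p\gamma\in(0,1)$, the approximation theorem of [3] reduces to the linear interpolation of one function with controlled increments. Like that theorem, our results concern only the existence of a good network. They do not address training or statistical error, and they do not question the practical benefits of eLU units reported in [3].

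## Appendix A. Proofs of the results

**Proof of Proposition 1.** By (1), (2) and **(A)**,

$$
e^{pf(u)}=\int_0^1w^{-p\gamma}L^p\big(1/(uw)\big)\,\mathrm dw .
$$

For $u\le\tau$ this integral is finite and positive, since $p\gamma<1$ and **(E)** makes $\log L$ bounded on $(1/\tau,\infty)$. Let $0<u\le v\le\tau$ and $\Delta=C(v^\beta-u^\beta)/\beta$. For every $w\in(0,1)$, **(E)** and the mean value inequality give

$$
\big|\log L(1/(uw))-\log L(1/(vw))\big|\le\int_{1/(vw)}^{1/(uw)}Ct^{-1-\beta}\,\mathrm dt=w^\beta\Delta\le\Delta .
$$

The integrands for $u$ and $v$ are therefore within a factor $e^{p\Delta}$ of each other, and so are their integrals. Taking logarithms yields $|f(v)-f(u)|\le\Delta$. $\square$

**Proof of Theorem 2.** Put $h=C\tau^\beta/(\beta K_1)$ and $u_j=\tau(j/K_1)^{1/\beta}$ for $0\le j\le K_1$. By Proposition 1, any two values of $f$ on the cell $I_j=[u_{j-1},u_j]\setminus\{0\}$ differ by at most $h$.

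Let $s$ equal $f(u_1)$ on $I_1$ and interpolate $f$ linearly between $u_1,\dots,u_{K_1}$. On each cell, $s(u)$ is a convex combination of values of $f$ on that cell. Hence $|f-s|\le h$ on $(0,\tau]$.

If $m_j$ denotes the slope of $s$ on $I_j$, so that $m_1=0$, then on $(0,\tau]$

$$
s(u)=f(u_1)\,\sigma^{\mathtt R}(0\cdot u+1)+\sum_{j=1}^{K_1-1}(m_{j+1}-m_j)\,\sigma^{\mathtt R}(u-u_j).
$$

This uses $K_1$ ReLU units. We can thus choose $\theta^\star$ with $\theta_0^\star=\gamma$, $\tilde\Psi_{\theta_1^\star}=ps$ and all $b_k^{(1)}=0$. By (2) and (3), for all $\alpha,\delta\in(0,\tau]$,

$$
\mathcal E_{\theta^\star}(\alpha,\delta)=\big|(f-s)(\alpha)-(f-s)(\delta)\big|\le2h. \qquad\square
$$

**Proof of Corollary 3.** Let $\beta=|\rho_2|-\varepsilon$. By **(D)**, the function $t^{1+\beta}|(\log L)'(t)|$ belongs to $\mathcal{RV}_{-\varepsilon}$, so it tends to zero. Hence **(E)** holds with $C=1$ for all small $\tau$. Choose such a $\tau$ with $2\tau^\beta/\beta\le H$. Theorem 2 then gives (6).

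If $H$ is given by (5), then **(E)** holds with $C=C_\varepsilon$ and $\tau=1$. Since $2C_\varepsilon/\beta\le H$, Theorem 2 again gives (6).

Finally, $H/K_1$ is at most the right-hand side of (4). Moreover $\alpha_n,\delta_n\le\tau$ for all large $n$, and for all $n$ when $\tau=1$. $\square$

## Appendix B. A remark on the eLU expansion

The second term of (4) comes from [3, Proposition 4], which approximates

$$
\varphi(y_1,y_2)=\log L(e^{y_1+y_2})-\log L(e^{y_2}).
$$

That proposition cannot hold as stated, which is a further reason to avoid it. For $J=2$, it asserts that one eLU unit satisfies, for each $\varepsilon>0$ and all $y_1,y_2\ge y_\varepsilon$,

$$
|\varphi-\tilde\varphi_{\theta_2}|(y_1,y_2)\le\varepsilon\,\bar c_2\exp\big((\rho_2+\varepsilon)(y_1+y_2)-\varepsilon y_2\big).
$$

Take $L(t)=\exp(-t^{-1}-t^{-2})$, for which $t^\gamma L(t)$ is continuous and increasing. Since $\log L(tz)-\log L(t)=t^{-1}(1-1/z)+o(t^{-1})$, all the assumptions hold with $c_2=1$ and $\rho_2=-1$.

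Let $\varepsilon=1/2$, fix $y_2\ge y_\varepsilon$ and let $y_1\to\infty$. The right-hand side tends to zero, and $\varphi$ tends to $e^{-y_2}+e^{-2y_2}$. The limit of $\tilde\varphi_{\theta_2}$ is $-b^{(1)}e^{b^{(4)}y_2}$ if $b^{(2)}<0$, and $b^{(1)}(e^{b^{(3)}y_2}-e^{b^{(4)}y_2})$ if $b^{(2)}=0$. By linear independence of exponentials, neither equals $e^{-y_2}+e^{-2y_2}$ on a half-line. This contradicts the asserted bound. Corollary 3 shows that Theorem 5 of [3] is true nonetheless.
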